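# The Worst Case of Minimum Revenue Tolls from Relaxed Toll Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** Bai, Hearn and Lawphongpanich [BHL06] compute congestion tolls by minimizing revenue over a relaxed toll set built from an approximate system solution. This paper determines what that method guarantees over all networks with fixed demands and increasing, separable polynomial costs of degree at most $d$ with nonnegative coefficients. As the relative optimality gap tends to zero, the worst ratio of induced to optimal total delay tends to exactly $d+1$, for both the aggregate and the disaggregate set with their marginal cost parameters. For quartic BPR costs the ratio is 5, while the worst case without tolls is about 2.15. The smallest nonempty relaxations have an unbounded ratio, and no way of choosing the parameters improves on the worst case without tolls. On a fixed acyclic graph with one origin-destination pair, where arcs may be duplicated, the ratio tends to one exactly when the graph is series-parallel.

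**Key words:** Congestion Pricing, Minimum Toll Revenue, Worst-Case Analysis

## 1 Introduction

Many toll vectors lead travellers to the flow that minimizes total delay. The framework of [BHR97] and [HeR98] describes them by a linear system, the toll set, and selects one by a secondary objective such as minimum revenue (see also [Dia99]). The system depends on the optimal flow, which is usually known only approximately. With an approximate flow, it may have no nonnegative solution.

To restore feasibility, Bai et al. [BHL06] relax the system in either an aggregate or a disaggregate form. For a fixed network with strongly monotone costs, they prove that the induced flow converges to the optimum as the approximation improves. In four test networks, a relative gap of $10^{-4}$ led to delay errors of at most 0.07%. However, the accuracy that their theorem requires depends on the network. It does not say what a given optimality gap guarantees.

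This paper answers three questions about that guarantee for polynomial costs of degree at most $d$. The first is how large the delay can be with the parameters used in the experiments of [BHL06]. For vanishing gaps, the answer is exactly $d+1$ times the optimum, even in networks that are nearly optimal without tolls. The second is whether other parameters do better. Relaxations smaller by any fixed factor have no finite guarantee, and even the best parameters for each instance guarantee only the price of anarchy. The third is which graphs avoid the loss. For one origin-destination (OD) pair and a fixed acyclic graph whose arcs may be duplicated, they are the series-parallel graphs. On every other such graph, the disaggregate form has a strictly larger worst case than the aggregate form, although it was slightly more accurate in the experiments.

All of the examples exploit one feature of revenue minimization. It tolls a slow detour only until the detour ties with a fast tolled road. The error in the approximate solution then breaks the tie, and travellers pay in time what they were expected to pay in money.

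Several earlier studies concern inexact tolls or inexact behavior. Sharon et al. [SBA19] analyze marginal cost tolls that are wrong by a common factor, and Chiu and Ferguson [ChF25] treat misspecified atomic games. Brown and Marden [BrM19] show that tolls can increase congestion when travellers differ in price sensitivity. The cost of approximate equilibria is bounded in [CKS11] and [ChJ26], and Lou et al. [LYL10] design tolls for boundedly rational travellers. Here the costs are known, the travellers are identical, and the equilibrium is exact and unique. The quantity behind our upper bound, delay plus revenue, is studied in [CDR06] and [KaK05]. We know of no earlier determination of the worst-case delay under minimum revenue tolls from relaxed toll sets.

Section 2 gives the definitions and the upper bound. Section 3 proves the lower bounds for general networks, and Section 4 treats a single OD pair. Section 5 tabulates the bounds and Section 6 concludes.

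## 2 Relaxed Toll Sets and Their Worst-Case Ratio

Consider a network with node-arc incidence matrix $A$ and a fixed demand vector $b_k$ for each OD pair $k$. Parallel arcs are allowed. The feasible flows are

$$V=\Big\{v: v=\sum_k x^k,\ Ax^k=b_k,\ x^k\ge 0\Big\}.$$

Fix an integer $d\ge1$. Throughout, the time $s_a(v_a)$ on arc $a$ is a nonconstant polynomial of degree at most $d$, with nonnegative coefficients and $s_a(0)>0$. In a *BPR network*, every time has the form $\tau_a+\kappa_av_a^d$ with $\tau_a,\kappa_a>0$. The *price* of an arc or path is its time plus its toll.

The system solution $\bar v$ minimizes the total delay $C(v)=s(v)^Tv$ over $V$. For tolls $\beta\ge0$, the equilibrium $v^*=v^*(\beta)\in V$ satisfies

$$(s(v^*)+\beta)^T(u-v^*)\ge0,\qquad\forall u\in V.$$

Both flows exist and are unique.

Let $\tilde v=\sum_k\tilde x^k\in V$ be an approximate system solution. Write $c=s(\tilde v)$, and let $\tilde\beta_a=\tilde v_as_a'(\tilde v_a)$ be the marginal cost toll. Then $0\le\tilde\beta\le dc$. The optimality gap and the relative gap are

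$$\epsilon_{\rm mscp}=\max_{u\in V}\,(c+\tilde\beta)^T(\tilde v-u),\qquad g=\epsilon_{\rm mscp}/C(\tilde v).$$

By convexity, $(1-g)C(\tilde v)\le C(\bar v)\le C(\tilde v)$.

For tolls $\beta\ge0$ and node potentials $\rho^k$, define the *slacks*

$$\sigma^k_{ij}=c_{ij}+\beta_{ij}-\rho^k_i+\rho^k_j .$$

The two relaxed toll sets of [BHL06] consist of those $\beta\ge0$ for which some potentials give nonnegative slacks satisfying, respectively,

$$\mathcal T^+(\tilde v,\epsilon):\ \sum_k(\tilde x^k)^T\sigma^k\le\epsilon,
\qquad\qquad
\Pi^+(\tilde v,\xi):\ \sigma^k_a\le\xi^k_a\ \text{ whenever }\tilde x^k_a>0 .$$

The *size* of the first set is $\epsilon$, and that of the second is $\sum_k(\tilde x^k)^T\xi^k$. Every toll vector in a set of size $\epsilon$ satisfies

$$(c+\beta)^T(\tilde v-u)\le\epsilon,\qquad\forall u\in V.\tag{1}$$

In words, the total *excess* of the prices paid at $\tilde v$ over the cheapest prices is at most $\epsilon$. By linear programming duality, (1) characterizes $\mathcal T^+(\tilde v,\epsilon)$.

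Two kinds of parameters are proposed in [BHL06]. The *marginal cost parameters* are $\epsilon_{\rm mscp}$ and $\tilde\xi^k=c+\tilde\beta-A^T\tilde\rho^k$. Here $\tilde\rho$ is any maximizer of $\sum_kb_k^T\rho^k$ subject to $A^T\rho^k\le c+\tilde\beta$. Both resulting sets contain $\tilde\beta$ and have size $\epsilon_{\rm mscp}$. The problems of minimizing the revenue $\tilde v^T\beta$ over these two sets are called AMR (aggregate) and DMR (disaggregate). The *least parameters* minimize $\epsilon$, the sum of the entries of $\xi$, or the largest entry of $\xi$, subject to the set being nonempty. The least $\epsilon$ is denoted by $\epsilon^*$.

More generally, a *rule* assigns a nonempty relaxed toll set to every instance and approximate solution. Its *worst-case ratio* is

$$\lim_{g_0\downarrow0}\ \sup\ \frac{C(v^*(\beta))}{C(\bar v)} .$$

The supremum is over all instances, all approximate solutions with $g\le g_0$, and all minimum revenue vectors $\beta$ in the assigned set. The benchmark is the price of anarchy [Rou03], i.e., the supremum of $C(v^*(0))/C(\bar v)$, which equals

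$$\Lambda_d=\big(1-d(d+1)^{-1-1/d}\big)^{-1}.$$

The following lemma bounds the added delay by the revenue that is expected but not collected. Below, $z^-=\max\{-z,0\}$.

**Lemma 1.** *Let $\beta\ge0$ satisfy (1), and put $v^*=v^*(\beta)$, $z=v^*-\tilde v$ and $\Delta=s(v^*)-c$. Then:*

*(a) $\Delta^Tz\le\epsilon$.*

*(b) If $S\ge0$ and $-\beta^Tz\le S$, then $\sqrt{C(v^*)}\le\sqrt{C(\tilde v)+S}+\sqrt{d\epsilon}$.*

*(c) $\tilde\beta^Tz^-\le d\sqrt{\epsilon\,C(\tilde v)}$.*

*Proof.* The equilibrium condition gives $(s(v^*)+\beta)^Tz\le0$. Adding (1) with $u=v^*$, as is standard for variational inequalities, proves (a). Note that every term $\Delta_az_a$ is nonnegative.

The same condition gives $C(v^*)\le C(\tilde v)+S+\Delta^T\tilde v$. If $z_a>0$, then $\Delta_a\le s_a'(v^*_a)z_a\le d\,s_a(v_a^*)z_a/v_a^*$. Hence

$$(\Delta_a\tilde v_a)^2\le(\Delta_az_a)\cdot d\,s_a(v^*_a)v^*_a .$$

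By the Cauchy-Schwarz inequality, $\Delta^T\tilde v\le\sqrt{d\epsilon\,C(v^*)}$. Solving the resulting quadratic inequality proves (b).

If $z_a<0$, comparing monomials shows that $s_a'(\tilde v_a)z_a^2\le d\Delta_az_a$. Also $\sum_a\tilde v_a^2s_a'(\tilde v_a)\le dC(\tilde v)$. The Cauchy-Schwarz inequality and (a) now give (c). ■

**Theorem 1.** *Let $g<1$ and let $\beta$ solve AMR or DMR. Then*

$$\frac{C(v^*(\beta))}{C(\bar v)}\le\frac{\big(\sqrt{d+1}+\sqrt{dg}\big)^2}{1-g}.$$

*Proof.* Because $\tilde\beta$ is feasible, $-\beta^Tz\le\beta^T\tilde v\le\tilde\beta^T\tilde v\le dC(\tilde v)$. Apply Lemma 1(b). ■

By parts (b) and (c), the toll $\tilde\beta$ itself has a delay ratio that tends to one with $g$, uniformly over all networks. Any larger ratio for AMR and DMR is therefore due to minimizing revenue.

## 3 Lower Bounds for Every Choice of Parameters

The examples use a reference flow $v^0$ and a small number $\omega>0$. Call arc $a$ *flat* or *sensitive* with time $\tau$ if, respectively,

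$$s_a(v)=\tau+\omega^2\big(v^d-(v^0_a)^d\big)
\qquad\text{or}\qquad
s_a(v)=\tau+\frac{\tau}{2d}\Big(\big(v/v_a^0\big)^d-1\Big).$$

For the values used below, both are BPR functions when $\omega$ is small. Asymptotic notation refers to $\omega\to0$ with the other data fixed, and it is uniform in the tolls and the relaxation parameters.

Fix $\phi\in(0,1)$ and $0<L_1<\dots<L_N$, and put $\omega_j=8^j\omega$. Table 1 defines a network and an approximate solution $\tilde v=v^0$.

**Table 1.** The First Network ($j=1,\dots,N$)

| Arc | Flow | Time |
|---|---|---|
| $(o,p)$ | $\phi$ | $\omega+(v/\phi)^d/(d+1)$ |
| $(o,t)$ | $1-\phi$ | flat, $1$ |
| $(p,t)$ | $\phi-N\sqrt\omega$ | flat, $\omega$ |
| $(p,q_j)$ | $\sqrt\omega$ | flat, $L_j-\omega_j$ |
| $(q_j,t)$ | $2+\sqrt\omega$ | sensitive, $\omega_j$ |
| $(t,q_j),\ (q_j,r_j),\ (t,r_j)$ | $2$ | sensitive, $\omega_j$ |

The *main pair* $(o,t)$ has demand 1. From $p$, it can take *route* 0, the arc $(p,t)$, whose time is $L_0=\omega$. It can also take route $j$, the path $p\to q_j\to t$, whose time is $L_j$.

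The *side pairs* $(q_j,r_j)$ and $(t,r_j)$ have demand 2 each. In $\tilde v$, they use $q_j\to t\to r_j$ and $t\to q_j\to r_j$. The four arcs on $\{q_j,t,r_j\}$ form the graph that [BHL06] uses to exhibit an empty toll set, and the arcs leaving $o$ follow Pigou's classical example.

At $\tilde v$, the marginal cost of arc $(o,t)$ is $1+O(\omega)$, and that of the main path through route $j$ is $1+L_j+O(\omega)$. Therefore

$$C(\tilde v)=1-\frac{d\phi}{d+1}+O(\sqrt\omega),\qquad
\epsilon_{\rm mscp}=\sqrt\omega\sum_{j=1}^NL_j+O(\omega).\tag{2}$$

For prices $\pi=c+\beta$, define

$$X_j=\pi_{q_jt}+\pi_{tr_j}-\pi_{q_jr_j},\qquad Y_j=\pi_{tq_j}+\pi_{q_jr_j}-\pi_{tr_j}.$$

The two side pairs with index $j$ have excess $2\max\{X_j,0\}+2\max\{Y_j,0\}$. This is at least $4\omega_j$ because $X_j+Y_j\ge2\omega_j$, with equality when their four arcs are untolled. Tolls on the other arcs can make all main paths equally expensive. Hence

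$$\epsilon^*=4\sum_{j=1}^N\omega_j>0,$$

so relaxation cannot be avoided. The same tolls admit slacks that are zero for the main pair and $O(\omega)$ for the side pairs, on the arcs that each pair uses. Thus all three least parameters give sets of size $O(\omega)$.

Say that $\beta$ has *level* $T$ if $\beta_{op}=0$, every $X_j$ is nonnegative, the cheapest route has price $T$, and every route $j$ has price $\max\{T,L_j\}$. These prices are evaluated at $\tilde v$. Moving the toll on $(o,p)$ onto each arc that leaves $p$ does not change $\beta^Tu$ for any $u\in V$. It therefore affects neither (1), the revenue, nor the equilibrium.

**Lemma 2.** *After this move, every minimum revenue vector in every relaxed toll set for Table 1 has a level. Every vector in $\mathcal T^+(\tilde v,\epsilon^*)$ has a level $T\ge L_N$.*

*Proof.* For a vector in $\mathcal T^+(\tilde v,\epsilon^*)$, the main pair has no excess and the side pairs have their least excess. So all routes have the same price and $X_j\ge0$.

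Now let $\beta$ minimize revenue. For a side pair with index $j$, only the potentials at $q_j,t,r_j$ matter. They extend to the whole network by giving $o$ and $p$ a common, very low potential and the remaining nodes the potential of $t$. Likewise, the main pair can give each $r_j$ a very high potential.

Each change below keeps tolls and slacks nonnegative and increases no slack of a pair on an arc that the pair uses. It therefore preserves feasibility for all parameters. We drop the index $j$ and let $\delta>0$ be small. For every pair,

$$\sigma_{qt}+\sigma_{tr}-\sigma_{qr}=X,\qquad\sigma_{qt}+\sigma_{tq}>0 .$$

First, suppose that $X<0$. Then $\beta_{qr}>0$, and $\sigma_{qr}>0$ for every pair. Lowering $\beta_{qr}$ reduces revenue, so $X\ge0$.

Second, suppose that $\beta_{qt}>0$, and lower it by $\delta$. If $X=0$, then $\beta_{qr}>0$, and we lower it by $\delta$ as well. A pair with $\sigma_{qt}>0$ keeps its potentials. A pair with $\sigma_{qt}=0$ has $\sigma_{tq}>0$ and is treated as follows.

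- For a side pair when $X=0$, lower $\rho_q$ by $\delta$.
- For a side pair when $X>0$, we have $\sigma_{tr}>0$. Raise $\rho_t$ by $\delta$.
- For the main pair, lower $\rho_q$ by $\delta$ and raise $\beta_{pq}$ by $\delta$.

Revenue falls by at least $2\delta$. Hence $\beta_{qt}=0$.

Third, move the toll off $(o,p)$ and raise the main pair's $\rho_p$ by the same amount. Its slacks do not change. Let $T$ be the least route price. If a route has a higher price, the main pair has positive total slack on it. Any toll on its first arc could then be lowered by $\delta$, provided that we also raise $\rho_q$ by $\delta$ when that arc has zero slack. Such a route is therefore untolled, and its price is $L_j$. ■

The next lemma shows that travellers abandon all but the slowest of the tied routes.

**Lemma 3.** *Let $\beta$ have level $T$, and let $J$ be the largest index with $L_J\le T$. For small $\omega$, no route $j<J$ is used at $v^*(\beta)$, and the equilibrium price of route $J$ is at most $T+O(\omega^2)$.*

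*Proof.* We first show that, for each $j\ge1$,

$$-\frac{\omega_j}{2d}\le\Delta_{q_jt}\le-\frac{\omega_j}{8d}.\tag{3}$$

The left inequality holds at every nonnegative flow. For the right one, observe that the time of a sensitive arc falls by at least $\omega_j/(8d)$ when it keeps at most three quarters of its flow.

Let $x$ be the equilibrium flow of the pair $(q,r)$ on $q\to t\to r$. If $x\le1/2$, then $(q,t)$ carries at most $3/2$, and (3) follows. If $x>1/2$, then $q\to t\to r$ is a cheapest path. The path $t\to q\to r$ is then more expensive than $(t,r)$ and is unused. Thus $(q,r)$ carries $2-x<3/2$ and $(t,r)$ carries $2+x$. Moreover, $X+\Delta_{qt}+\Delta_{tr}-\Delta_{qr}\le0$. Since $X\ge0$, we obtain $\Delta_{qt}\le\Delta_{qr}\le-\omega_j/(8d)$.

Times on flat arcs change by $O(\omega^2)$. Together with (3), this gives the last assertion. For $j<J$, the equilibrium price of route $j$ is at least $T-\omega_j/(2d)-O(\omega^2)$. That of route $J$ is at most

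$$T-\frac{\omega_J}{8d}+O(\omega^2)\le T-\frac{\omega_j}{d}+O(\omega^2),$$

which is strictly smaller. ■

Consequently, every traveller through $p$ spends at least $L_J-O(\omega)$ between $p$ and $t$. Let $\phi^*$ be the equilibrium flow on $(o,p)$. Lemma 1(a) and the inequality $|u^d-1|\ge|u-1|$ for $u\ge0$ give

$$|\phi^*-\phi|\le\sqrt{(d+1)\epsilon}.\tag{4}$$

Three choices of $\phi$ and the $L_j$ now give the three lower bounds.

**Theorem 2.** *For every $\eta>0$, there is a $\lambda>0$ with the following property. There are BPR networks with five nodes and three OD pairs, together with approximate solutions of arbitrarily small relative gap, such that $C(v^*(0))\le(1+\eta)C(\bar v)$ and*

$$C(v^*(\beta))\ge(d+1-\eta)\,C(\bar v)$$

*for every minimum revenue vector $\beta$ in every relaxed toll set of size at most $\lambda C(\tilde v)$.*

*Proof.* For a small $\alpha>0$, take

$$N=1,\qquad\phi=1-\alpha,\qquad L_1=\frac d{d+1}-\alpha,\qquad\lambda=\alpha^2/2 .$$

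By (2), the relative gap tends to zero and $C(\tilde v)\to(1+d\alpha)/(d+1)<1$. The excess of the travellers on $(o,t)$ gives

$$\alpha\Big(\frac d{d+1}-\omega-T\Big)\le\frac{\alpha^2}2 .$$

Hence $T\ge L_1$ for small $\omega$, and $J=1$. By (4), the equilibrium time on $(o,p)$ is at least $1/(d+1)-K\alpha$, where $K$ depends only on $d$. By Lemma 3, every main traveller has a delay of at least $1-(K+1)\alpha-O(\omega)$.

Without tolls, no main traveller takes longer than the path $o\to p\to t$. Hence $C(v^*(0))\le(1-\alpha)^{-d}/(d+1)+O(\omega)$. Both claims follow by choosing first $\alpha$ and then $\omega$ small. ■

**Theorem 3.** *Let $0<\theta<1$ and $M\ge1$. There are BPR networks with seven nodes, together with approximate solutions of arbitrarily small relative gap, for which $C(v^*(\beta))\ge M\,C(\bar v)$ in both of the following cases.*

*(a) $\beta$ minimizes revenue over any relaxed toll set of size at most $\theta\epsilon_{\rm mscp}$. These sets include those given by the three least parameters.*

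*(b) $\beta$ is any vector in $\mathcal T^+(\tilde v,\epsilon^*)$.*

*Proof.* Take $N=2$, $\phi=1/2$, $L_1=4M$ and $L_2=2L_1/(1-\theta)$. The least parameters give size $O(\omega)$, which is below $\theta\epsilon_{\rm mscp}$ by (2).

Suppose that $T<L_1$ in case (a). The excess on route 2 gives

$$\sqrt\omega\,(L_2-L_1)\le\theta\sqrt\omega\,(L_1+L_2)+O(\omega).$$

This says that $(1-\theta)L_1\le O(\sqrt\omega)$, which is false for small $\omega$. Thus $T\ge L_1$, as Lemma 2 also gives in case (b).

By (4), $\phi^*\ge1/3$ for small $\omega$. Lemma 3 yields $C(v^*(\beta))\ge L_1/3-O(\omega)\ge M$, while $C(\bar v)\le C(\tilde v)<1$. ■

Part (b) applies to every secondary objective, including the number of toll booths and the largest toll. The next theorem places no restriction on the size of the set.

**Theorem 4.** *For every $\eta>0$, there are BPR networks, together with approximate solutions of arbitrarily small relative gap, such that*

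$$C(v^*(\beta))\ge(\Lambda_d-\eta)\,C(\bar v)$$

*for every minimum revenue vector $\beta$ in every nonempty set $\mathcal T^+(\tilde v,\epsilon)$ or $\Pi^+(\tilde v,\xi)$.*

*Proof.* Take $\phi=(d+1)^{-1/d}$ and $L_j=j/N$ for $j=1,\dots,N$. The time on $(o,p)$ is then $\omega+v^d$, and $C(\tilde v)\to1/\Lambda_d$ by (2).

If $(o,t)$ is unused at equilibrium, every main traveller spends at least 1 on $(o,p)$. If it is used, its price is at most that of the path through route $J$. By Lemma 3,

$$s_{op}(\phi^*)+\min\{T,1\}\ge1-O(\omega).$$

Also $L_J\ge\min\{T,1\}-1/N$. In either case, every main traveller has a delay of at least $1-1/N-O(\omega)$. Choose $N$ large and then $\omega$ small. ■

**Corollary 1.** *(a) AMR and DMR have worst-case ratio exactly $d+1$. No rule has a smaller ratio if its size, divided by $C(\tilde v)$, tends to zero uniformly with $g$.*

*(b) The three rules that use the least parameters have infinite worst-case ratio.*

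*(c) The smallest worst-case ratio of any rule is exactly $\Lambda_d$.*

*Proof.* Only the upper bound in (c) remains. Choose $\epsilon$ so large that the zero toll is feasible. Every minimum revenue vector then has $\beta^T\tilde v=0$, so $C(v^*)\le s(v^*)^T\tilde v$. Our cost functions satisfy

$$x\,(s_a(y)-s_a(x))\le d(d+1)^{-1-1/d}\,y\,s_a(y),\qquad\forall x,y\ge0$$

(see [Rou03] and [CSS08]). Summing this with $x=\tilde v_a$ and $y=v^*_a$ gives $C(v^*)\le\Lambda_dC(\tilde v)$. ■

## 4 Networks with a Single OD Pair

In Section 3, the approximate solution has large flow errors on some very short arcs. This section shows that the ratio $d+1$ requires neither such errors nor several OD pairs. It then identifies the graphs that avoid the loss.

Fix an integer $m\ge1$ and numbers $y>0$ and $0<\alpha<1/2$. Put $\gamma=\omega^{1/4}$, $L=d/(d+1)-\alpha$ and $q_{m+1}=t$. The network in Table 2 has demand $m+y$ from $o$ to $t$. Apart from the parallel arc $e$, its graph is the generalized Braess graph of [Rou06].

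**Table 2.** The Second Network ($i=1,\dots,m$)

| Arc | Reference flow | Time |
|---|---|---|
| $(o,p_i)$ | $1$ | $\omega+v^d/(d+1)$ |
| shortcut $(p_i,q_i)$ | $1$ | flat, $\omega$ |
| detour $(p_i,q_{i+1})$ | $0$ | flat, $L$ |
| $(q_i,t)$ | $y$ if $i=1$, otherwise $1$ | sensitive, $2\gamma$ |
| $h=(o,q_1)$ | $y$ | flat, $1$ |
| $e$, a second arc $(q_1,t)$ | $1$ | flat, $3\gamma+2\omega$ |

Call $\tilde v\in V$ *admissible* if it is positive on every arc and $\omega\le\epsilon_{\rm mscp}\le\sqrt\omega$. Let $\hat v$ be obtained from $v^0$ by adding $\omega$ to every detour and subtracting $\omega$ from every shortcut and from $e$.

**Theorem 5.** *For small $\omega$, the flow $\hat v$ is admissible, and admissible flows satisfy $g\to0$ and $\|\tilde v-\bar v\|\to0$. Moreover,*

$$\frac{C(v^*(\beta))}{C(\bar v)}\ \longrightarrow\ \frac{m(1-\alpha)+y}{m/(d+1)+y}$$

*uniformly in each of the following cases.*

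*(a) $y>1$, $\tilde v$ is any admissible flow, and $\beta$ solves AMR.*

*(b) $y>0$, $\tilde v=\hat v$, and $\beta$ solves DMR.*

*Proof.* At $v^0$, a path without a detour has marginal cost $1+3\gamma+O(\omega)$. A path with a detour has marginal cost at least $1+L$. The same holds at $\hat v$, so its gap is $O(\omega)$. At $\hat v$, the marginal cost of $e$ exceeds that of the parallel arc by $2\omega+O(\omega^2)$. Hence $\hat v$ is admissible and has $\tilde\xi_e\ge\omega$.

For $u\in V$, write

$$C(u)-C(v^0)=\nabla C(v^0)^T(u-v^0)+\sum_aB_a(u_a),$$

where $B_a\ge0$ by convexity. The first term is at least $L-3\gamma$ times the total detour flow, less $O(\omega)$. On $(o,p_i)$, $B_a$ is a fixed strictly convex function that vanishes only at $v^0_a$. On a sensitive arc, it is $\gamma$ times such a function.

If $C(u)\le C(v^0)+\gamma^2$, the flows on these three kinds of arcs therefore tend to their reference values. Flow conservation determines the others. Since $\gamma^2=\sqrt\omega$, this applies to $\bar v$ and to every admissible flow. In particular, $C(\bar v)\to m/(d+1)+y$ and $g\to0$.

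Next we solve the linear programs. Revenue equals $(m+y)(\rho_o-\rho_t)+\tilde v^T\sigma-C(\tilde v)$. The path formed by $h$ and $e$ gives $\rho_o-\rho_t\ge c_h+c_e-\sigma_h-\sigma_e$. Thus

$$\tilde v^T\beta\ \ge\ (m+y)(c_h+c_e)-C(\tilde v)+\tilde v^T\sigma-(m+y)(\sigma_h+\sigma_e).\tag{5}$$

On the right, $\sigma_h$ and $\sigma_e$ have negative coefficients, and all other slacks have positive coefficients. Minimize this side subject only to nonnegativity and the relaxation constraints on the slacks. The minimizer is unique:

- In case (a), $\tilde v_e<\tilde v_h$, so $\sigma_e=\epsilon_{\rm mscp}/\tilde v_e$ and all other slacks vanish.
- In case (b), $\sigma_e=\tilde\xi_e$, $\sigma_h=\tilde\xi_h$, and all other slacks vanish.

In both cases $\sigma_e\ge\omega/2$, and both $\sigma_e$ and $\sigma_h$ are $O(\sqrt\omega)=o(\gamma)$. To attain the bound, set

$$\rho_t=0,\quad\rho_{q_i}=c_e-\sigma_e,\quad\rho_o=c_h-\sigma_h+\rho_{q_1},\quad\rho_{p_i}=\rho_o-c_{op_i}\qquad(i=1,\dots,m).$$

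The tolls $A^T\rho+\sigma-c$ are zero on $h$, $e$ and $(o,p_i)$. They equal $\gamma+o(\gamma)$ on sensitive arcs, $d/(d+1)+o(1)$ on shortcuts, and $\alpha+o(1)$ on detours. They are thus feasible and give equality in (5). Consequently, every optimal solution has the slacks just described.

Consider the cycle that traverses all detours forward, and all shortcuts and $e$ backward. Its signed price at $\tilde v$ is $-\sigma_e$. Its arcs are flat, so its signed price at $v^*(\beta)$ is $-\sigma_e+O(\omega^2)<0$. One of its backward arcs must therefore have zero equilibrium flow.

By Lemma 1(a), the equilibrium flows on $(o,p_i)$ and on the sensitive arcs tend to their reference values. By conservation, the flow on $h$ tends to $y$, and the shortcuts and $e$ carry equal flows up to $o(1)$. These flows therefore all tend to zero, and each detour flow tends to one. Hence $C(v^*(\beta))\to m(1-\alpha)+y$. ■

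With $m=1$ and small $y$ and $\alpha$, DMR approaches $d+1$ on four nodes and six arcs. With $y$ close to one, AMR approaches $(m+1)(d+1)/(m+d+1)$, which tends to $d+1$ as $m$ grows.

The upper bounds for particular graphs use the dual of the revenue problem.

**Lemma 4.** *Consider one OD pair, and let $(\beta,\rho,\sigma)$ solve AMR or DMR. There is an $o$–$t$ flow $w\ge0$ that vanishes on tolled arcs and has $w_a\ge\tilde v_a$ whenever $\sigma_a>0$. For AMR, $w\le\tilde v$. For DMR, $w_a>\tilde v_a$ only if $\sigma_a=\tilde\xi_a$.*

*Proof.* Let $\zeta$ be the multiplier of $c+\beta-\sigma=A^T\rho$. For AMR, let $\mu=\mu_0\tilde v$, where $\mu_0\ge0$ is the multiplier of the aggregate constraint. For DMR, let $\mu_a\ge0$ be the multiplier of $\sigma_a\le\tilde\xi_a$, with $\mu_a=0$ on unused arcs.

The optimality conditions give $A\zeta=0$ and $-\tilde v\le\zeta\le\mu$. The left inequality is tight where $\beta_a>0$, and the right one is tight where $\sigma_a>0$. Take $w=(\tilde v+\zeta)/(1+\mu_0)$ for AMR and $w=\tilde v+\zeta$ for DMR. ■

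**Theorem 6.** *Let the network be two-terminal series-parallel with $n$ nodes, and let its terminals be the only OD pair. If $\beta$ solves AMR or DMR, then*

$$\sqrt{C(v^*(\beta))/C(\tilde v)}\le\sqrt{1+d\sqrt g+ng}+\sqrt{dg}.$$

*Proof.* Put $\epsilon=\epsilon_{\rm mscp}$. Decompose the network recursively into series and parallel components, so that no part of a parallel component is itself a parallel component. For a component $H$, let $z(H)$ and $w(H)$ be the net flows through it. For a potential $\rho$, let $\rho[H]$ be its drop between the terminals of $H$.

Let $\rho^*$ be equilibrium potentials, so that $A^T\rho^*\le s(v^*)+\beta$, with equality on used arcs. Two statements hold by induction.

(i) *If $z(H)>0$, then $\rho^*[H]>\rho[H]$.* For an arc, $\rho^*[a]=s_a(v_a^*)+\beta_a>c_a+\beta_a\ge\rho[a]$. In a series component, every part has positive net flow, and we add the inequalities. In a parallel component, some part has positive net flow.

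(ii) *If $\rho^*[H]\ge\rho[H]$, then $z(H)^-\le w(H)$.* For an arc with $z_a<0$, we have $\rho[a]\le\rho^*[a]<c_a+\beta_a$. Thus $\sigma_a>0$ and $w_a\ge\tilde v_a\ge z_a^-$. In a series component, some part satisfies the hypothesis. In a parallel component, every part does, and we add the conclusions.

Put $\psi=\rho-\tilde\rho$. The definitions of $\sigma$ and $\tilde\xi$ give

$$\beta_a=\psi[a]+\sigma_a+\tilde\beta_a-\tilde\xi_a.\tag{6}$$

If $w_a>0$, then $\beta_a=0$ and $\psi[a]\le\tilde\xi_a-\sigma_a$. By Lemma 4, $w_a\psi[a]\le\tilde v_a\tilde\xi_a$ on every arc. Therefore

$$w(H)\,\psi[H]\le\sum_{a\in H}\tilde v_a\tilde\xi_a.\tag{7}$$

For a parallel component $H$ with parts $H'$, let $\chi_H=\sum_{H'}z(H')^--z(H)^-\ge0$. The quantity $\psi[H]z(H)^-$ is additive over series parts and is zero for the whole network. Telescoping gives

$$\sum_a\psi[a]\,z_a^-=\sum_{H\ \text{parallel}}\psi[H]\,\chi_H .$$

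If $\chi_H>0$, some part has $z(H')>0$. By (i), statement (ii) then applies to every part, so $\chi_H\le w(H)$. By (7), each term on the right is at most $\sum_{a\in H}\tilde v_a\tilde\xi_a$.

Nested parallel components have different numbers of nodes, so an arc lies in at most $n-1$ of them. The sum is thus at most $(n-1)\epsilon$. Since $z^-\le\tilde v$, equation (6) and Lemma 1(c) yield

$$-\beta^Tz\le\beta^Tz^-\le n\epsilon+d\sqrt{\epsilon\,C(\tilde v)} .$$

Lemma 1(b) completes the proof. ■

Unlike DMR, AMR cannot approach $d+1$ on acyclic networks of bounded size with one OD pair.

**Theorem 7.** *In an acyclic network with $n$ nodes and one OD pair, every solution $\beta$ of AMR satisfies*

$$\sqrt{C(v^*(\beta))/C(\tilde v)}\le\sqrt{\frac{d+1}{1+d/(3n^2)}+2g}+\sqrt{dg}.$$

*Proof.* Let $D$ be the demand, and let the flow $w$ of Lemma 4 have value $fD$, where $0\le f\le1$. Put $\epsilon=\epsilon_{\rm mscp}$, $U=\rho_o-\rho_t$, $\tilde U=\tilde\rho_o-\tilde\rho_t$ and $P=(c+\beta)^T\tilde v$. Then $P-\epsilon\le DU\le P$. Because $\beta$ minimizes revenue, $P-\epsilon\le D\tilde U$.

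The flow $w$ pays no toll, so $c^Tw\ge fDU$. Also $(d+1)c\ge c+\tilde\beta$, so $c^T(\tilde v-w)\ge(1-f)D\tilde U/(d+1)$. Adding these inequalities gives

$$P\le\frac{d+1}{1+df}\,C(\tilde v)+\epsilon.\tag{8}$$

If $f\ge1/(3n^2)$, apply Lemma 1(b) with $S=\beta^T\tilde v=P-C(\tilde v)$.

Otherwise, decompose $z$ into cycles whose signs agree with those of $z$. Each cycle has nonpositive signed price at $v^*$, and hence negative signed price at $\tilde v$. It therefore has a backward arc with $\sigma_a>0$, on which $z_a^-\le w_a$. The cycles thus have total weight at most $\sum_aw_a\le nfD$, and $\sum_az_a^-\le n^2fD$.

Decompose $\tilde v$ into path flows $\tilde v_Q$. The toll on a path $Q$ is at most $P/D+\sum_{a\in Q}\sigma_a$. Hence

$$\beta^Tz^-\le\sum_Q\tilde v_Q\Big(\frac PD+\sum_{a\in Q}\sigma_a\Big)\max_{a\in Q}\frac{z^-_a}{\tilde v_a}
\le\frac PD\sum_az_a^-+\epsilon\le n^2fP+\epsilon .$$

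With $S=n^2fP+\epsilon$, inequality (8) gives

$$C(\tilde v)+S\le\frac{1+df+n^2f(d+1)}{1+df}\,C(\tilde v)+2\epsilon .$$

The fraction increases with $f$, and its numerator at $f=1/(3n^2)$ is at most $d+1$. Apply Lemma 1(b) again. ■

**Corollary 2.** *Let $G$ be an acyclic graph in which every node and arc lies on an $o$–$t$ path. Restrict the worst-case ratio to the OD pair $(o,t)$ and to networks obtained from $G$ by adding parallel copies of arcs.*

*If $G$ is series-parallel, both AMR and DMR have ratio $1$. Otherwise, DMR has ratio exactly $d+1$, while the ratio of AMR is at least $2(d+1)/(d+2)$ and strictly less than $d+1$.*

*Proof.* Theorems 1, 6 and 7 give the upper bounds. An acyclic two-terminal graph that is not series-parallel contains a subdivision of the Wheatstone graph ([Duf65], [VTL82]). This is the graph of Table 2 for $m=1$, without $e$. Join the subdivision to $o$ and $t$ by paths. By acyclicity, these paths meet it only at its terminals.

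Place the data of Table 2 on one arc of each subdivided path, duplicating the arc for $(q_1,t)$ to obtain $e$. Make the other arcs of the subdivision and of the joining paths flat with time $\omega$, and route $\hat v$ through them. Give all remaining arcs zero flow and free-flow time 3.

Now repeat the proof of Theorem 5, using in (5) the whole $o$–$t$ path through $h$ and $e$. When $y>1$, arc $e$ still has the least flow on that path. The added times and slacks are $O(\sqrt\omega)$, so the exhibited tolls remain nonnegative. Every optimal solution again leaves this path untolled, has $\sigma_e\ge\omega/2$, and has no slack on the detour. The untolled path is flat and takes less than 2, so the remaining arcs stay unused. The cycle argument then gives the same limit. ■

Series-parallel graphs play a similar role for Braess's paradox [Mil06].

## 5 Numerical Values

Table 3 evaluates the bounds proved above. Its entries come from the formulas and involve no experiments.

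**Table 3.** Worst-Case Ratios

| Networks | Method | $d=1$ | $d=2$ | $d=4$ |
|---|---|---|---|---|
| All | No tolls, or the best rule | 1.33 | 1.63 | 2.15 |
| All | AMR or DMR | 2 | 3 | 5 |
| All | Least parameters | $\infty$ | $\infty$ | $\infty$ |
| Series-parallel $G$ in Corollary 2 | AMR or DMR | 1 | 1 | 1 |
| Any other $G$ in Corollary 2 | DMR | 2 | 3 | 5 |
| One OD pair, 24 nodes | AMR | $\ge1.84$ | $\ge2.57$ | $\ge3.75$ |

For $d=4$ and relative gaps of at most $10^{-4}$, Theorems 1 and 2 place the worst ratio of AMR and DMR between 5 and 5.10.

The link flow error reported in [BHL06] counts only arcs that carry at least a quarter of their capacity. With the usual BPR coefficient 0.15, the flat arcs in Table 2 carry a vanishing fraction of their capacity, and the flows on all other arcs barely change. For small $\omega$, that statistic is therefore 0% in Theorem 5, while the total delay error can be arbitrarily close to 400%.

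## 6 Conclusions

The convergence theorem in [BHL06] cannot be made uniform over networks. For fixed demands and the polynomial costs considered here, its minimum revenue tolls have worst-case ratio exactly $d+1$. The least parameters remove even this guarantee, and the best possible choice of parameters only matches the price of anarchy.

These results are consistent with the reported experiments. If $s$ is strongly monotone with modulus $\kappa$, Lemma 1(a) gives $\|v^*(\beta)-\tilde v\|\le\sqrt{\epsilon/\kappa}$. Large flow changes therefore require arcs whose times vary little on the scale of the gap, such as lightly loaded BPR arcs. Where such arcs are present, a small gap does not certify the tolls, and the tolled equilibrium should be computed as a check. The exact ratio of AMR on a given graph that is not series-parallel, and the case of elastic demands, are not settled here.
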